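# Strengthening $d^*$-Privacy for Multi-Field Streams Using Gaussian Noise and Rare Jumps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counters that a system publishes can be defended against side-channel inference by adding noise at every read. Xiao, Reiter and Zhang proved that a tree mechanism, with error $O(\epsilon^{-1}\log^{3/2} i)$ at read $i$, is private for a metric $d^*$ that sums the changes to all increments. For $k$ fields read together, we give a streaming mechanism with the same order of error that is private, with no failure probability, for a metric $d^\circ\le d^*$. On a change spread evenly over the fields at read $i$, $d^\circ$ is smaller by a factor of order $\min\{\sqrt k,\sqrt{\log i}\}$.

We also prove a matching lower bound. For real-valued streams of sufficiently large length $n$, the two results determine the optimal error, up to absolute constants, for every norm on increments that is invariant under permutations and sign changes. For integer streams they do so for every $\ell_p$ norm when $\epsilon\le1$. Under these conditions, the optimal root-mean-square error for the Euclidean norm is $\Theta(\epsilon^{-1}\log n\sqrt{k+\log n})$, whereas the tree mechanism gives $O(\epsilon^{-1}\sqrt k\log^{3/2}n)$. The optimum is $(1+o(1))\sqrt k\ln n/(\pi\epsilon)$ when $n$ is known in advance and both $n$ and $k/\log n$ tend to infinity.

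**Categories and Subject Descriptors**

D.4.6 [**Operating Systems**]: Security and Protection

**General Terms**

Security, Theory

**Keywords**

Side channels; metric differential privacy; continual release

## 1. INTRODUCTION

Operating systems report how much memory, processor time and network traffic each process consumes. An adversary who polls these reports can learn what a victim is doing. Noise in the reports hinders such inference, but it also degrades the monitoring for which the reports exist.

Xiao, Reiter and Zhang [19] quantified this trade-off for the Linux `procfs` file system. They measure the distance $d^*$ between two histories of a field by summing the absolute differences of their increments. Their main theorem says that the tree mechanism of Chan et al. [6] is $(d^*,2\epsilon)$-private. Its error at read $i$ is of order $\epsilon^{-1}\log^{3/2}i$. For a single field this order is now known to be optimal [13].

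However, their system protects seventeen fields, and one action of a victim can move many of them. Each field is noised independently, so the privacy losses add. A change of one unit in each of $k$ fields then costs as much as a change of $k$ units in one field.

In this paper we show that this cost is avoidable, and we determine how far it can be lowered. A change at one read touches up to about $\log i$ tree nodes in each field. With independent Laplace noise, all these nodes can attain their worst-case privacy loss at once. With Gaussian noise their contributions mostly cancel, but the loss is unbounded on rare outputs. We use Gaussian noise and also add an occasional random *jump* to the increments. The jumps are too infrequent to affect the order of the error, yet they bound the privacy loss at every output.

We prove the following results for $k$ fields that are read together.

- **A stronger guarantee at the same order of error.** For every $k$ and for unbounded streams, our mechanism is $(d^\circ,\epsilon)$-private with error $O(\epsilon^{-1}\log^{3/2}i)$, and it stores $O(k\log i)$ numbers (Props. 3 and 4). The metric $d^\circ$ never exceeds $d^*$. On evenly spread changes it is smaller by a factor of order $\min\{\sqrt k,\sqrt{\log i}\}$. The gain is therefore unbounded only when both $k$ and $i$ grow.
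- **Optimality of the metric.** On sufficiently long streams, no mechanism with this error, even an offline one, can improve on our norm by more than an absolute constant using another symmetric norm (Prop. 6). This holds separately for each change vector. For integer streams, the change must be an integer vector with entries below the noise scale.
- **Optimal error.** For sufficiently long streams we obtain the optimal root-mean-square and worst-read errors up to absolute constants. This covers every symmetric norm on real streams, and every $\ell_p$ norm on integer streams with $\epsilon\le1$ (Prop. 7). For the Euclidean norm we also find the exact leading constant of the root-mean-square error when $\epsilon\le 1$, the length $n$ is known, and $n$ and $k/\log n$ tend to infinity (Prop. 8).

Sec. 2 discusses earlier work and Sec. 3 fixes notation. Sec. 4 defines the metric and the mechanism, and Sec. 5 gives its running costs. Sec. 6 contains the lower bounds and their consequences. Sec. 7 lists limitations and Sec. 8 concludes. All proofs appear in App. A.

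## 2. RELATED WORK

Private continual counting was introduced by Dwork et al. [10] and Chan et al. [6], and privacy with respect to a metric by Chatzikokolakis et al. [7]. Xiao et al. [19] combined the two. Later work improved the constants for one counter under pure differential privacy [1, 2]. Under approximate differential privacy, which allows a failure probability, Gaussian noise can be used in the tree [15] or in the square-root factorization [11, 14]. The latter is the origin of the constant $1/\pi$, and we use it in Prop. 8.

For vector-valued streams under pure privacy, the standard constructions run one counter per field or place $K$-norm noise [12] at each tree node. For $\ell_p$ sensitivity, both have root-mean-square error of order $\epsilon^{-1}k^{1-1/p}\log^{3/2}n$ per field. We know of no better published bound for streams with unrestricted increments. General mechanisms for linear queries [5, 12, 18] are optimal up to factors polylogarithmic in the dimension, here $nk$, and so do not resolve the gap that we study.

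Bairaktari, Dahl and Larsen [3] and Harrison and Leeman [13] proved that the tree mechanism has optimal worst-read error for one counter, and the latter also treated squared error. Our lower bound builds on their work. The four-ary tree, the clipped differences between alternate children, and the telescoping and martingale estimates follow [13]. Subtree extrema are used in [3], and the reduction to input-independent noise goes back to [5]. Step 2 of our proof of Prop. 6 extends the one-counter argument by means of random signs. The new part is Steps 3 and 4, which plant a Gaussian vector and bound all the order statistics of its posterior mean.

Approximate privacy can be converted to pure privacy by mixing the whole output with a reference distribution [17]; see [8] for related tools. In such a conversion the admissible failure probability depends on the size of the whole output space. Our jumps act on one increment at a time, so the relevant dimension is $k$.

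Some ingredients have relatives in statistics. A Gaussian convolved with a sparse, heavy-tailed distribution has a bounded logarithmic derivative, which is related to bounded shrinkage in empirical Bayes estimation [16]. The integral in Prop. 2 is the one used in the method of mixtures [9]. Sorted $\ell_1$ norms with weights close to ours are used in sparse regression [4].

## 3. BACKGROUND

### 3.1 $d$-Privacy for Streams

A *stream* is a sequence $x[1],x[2],\ldots$ of vectors in $\mathbb Z^k$ or $\mathbb R^k$, with $x[0]=0$. We write $x_a[i]$ for field $a$ at read $i$, and $\Delta x[i]=x[i]-x[i-1]$. The stream $h\mathbf 1_{\ge j}$ equals $0$ before read $j$ and equals the vector $h$ from read $j$ onward.

An algorithm $A$ is $(d,\epsilon)$-*private* [7] if
$$\mathbb P(A(x)\in E)\le \exp(\epsilon\, d(x,x'))\,\mathbb P(A(x')\in E)$$
for all streams $x,x'$ and all measurable sets $E$. For unbounded streams we require this for every finite prefix. A smaller metric gives a stronger guarantee.

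A norm on $\mathbb R^k$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Every norm defines a metric
$$d^*_{\|\cdot\|}(x,x')=\sum_{i\ge1}\|\Delta x[i]-\Delta x'[i]\|.$$
We write $d^*_p$ when the norm is $\ell_p$. Thus $d^*=d^*_1$ is the metric of [19], summed over the fields.

For an algorithm with output $\tilde x=A(x)$ on streams of length $n$, we use two measures of error per field:
$$\mathrm{rms}(A)=\sup_x\Big(\frac1{nk}\sum_{i,a}\mathbb E\,(\tilde x_a[i]-x_a[i])^2\Big)^{1/2},\qquad
\mathrm{peak}(A)=\sup_x\frac1k\sum_a\mathbb E\max_{i\le n}|\tilde x_a[i]-x_a[i]|.$$

### 3.2 The Existing Mechanism

With $D(i)$ the largest power of two dividing $i$, put
$$G(i)=\begin{cases}0&\text{if } i=1,\\ i/2&\text{if } i=D(i)\ge2,\\ i-D(i)&\text{if } i>D(i).\end{cases}\tag{1}$$
The mechanism of [6, 19] starts from $\tilde x[0]=0$ and releases
$$\tilde x[i]=\tilde x[G(i)]+(x[i]-x[G(i)])+r_i.\tag{2}$$
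The entries of $r_i$ are independent Laplace variables. Their scale is $1/\epsilon$ if $i=D(i)$, and $\lfloor\log_2i\rfloor/\epsilon$ otherwise. By [19, Props. 1 and 6], this mechanism is $(d^*,2\epsilon)$-private. By [19, Prop. 5], with probability $1-\delta$ a given field has error $O(\epsilon^{-1}\log^{3/2}i\,\log(1/\delta))$ at read $i$.

We call $L(i)=\lceil\log_2i\rceil+1$ the *epoch* of read $i$.

## 4. DESIGN OF A $d^\circ$-PRIVATE MECHANISM

### 4.1 Threat Model

The adversary knows the mechanism and sees every released value, but does not see the random choices. Each read refreshes all $k$ fields, so they share one index $i$. Revealing only some of the fields at a read is post-processing. So are rounding and the restoration of public invariants performed in [19], and none of these weakens the guarantee.

### 4.2 Design Overview

Let $v^\downarrow_1\ge\dots\ge v^\downarrow_k$ be the absolute values of the entries of $v\in\mathbb R^k$, sorted. For an integer $L\ge1$ define
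$$\lambda_m=\sqrt{\min\{\ln(ek/m),\,L\}},\qquad S_L(v)=\sum_{m=1}^k\lambda_mv^\downarrow_m,\qquad N_L(v)=S_L(v)+\sqrt L\,\|v\|_2.\tag{3}$$
Our metric is
$$d^\circ(x,x')=\sum_{i\ge1}\frac{N_{L(i)}(\Delta x[i]-\Delta x'[i])}{2\sqrt{L(i)}}.\tag{4}$$

PROPOSITION 1. *$N_L$ is a symmetric norm, $d^\circ$ is a metric, and $d^\circ\le d^*$. If all entries of $v$ have the same absolute value, then*
$$\frac12\Big(\frac1{\sqrt L}+\frac1{\sqrt k}\Big)\|v\|_1\le\frac{N_L(v)}{2\sqrt L}\le\Big(\frac1{\sqrt L}+\frac1{\sqrt k}\Big)\|v\|_1.$$

For $0<\eta<1$ and a distribution $\nu$ on $\mathbb R^k$, let $\mathsf{Jump}(\eta,\nu)$ be the law of a sum of $K$ independent draws from $\nu$. Here $K$ is independent of the draws, and $\mathbb P(K=m)=(1-\eta)\eta^m$ for $m\ge0$. Such a variable is zero with probability at least $1-\eta$. Even so, adding it to Gaussian noise constrains the gradient of the log-density everywhere.

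PROPOSITION 2. *Let $T:\mathbb R^k\to\mathbb R^M$ be linear, with $\|Ty\|_2\le\|y\|_2$ for all $y$. Let $g$ be standard Gaussian in $\mathbb R^M$, let $Y\sim\mathsf{Jump}(\eta,\nu)$, and let $R$ be any random vector in $\mathbb R^M$, the three being independent. Let $f$ be the density of $g+TY+R$. Then for every $z$, the vector $w=-T^\top\nabla\ln f(z)$ satisfies*
$$\int\exp\big(\langle w,y\rangle-\tfrac12\|y\|_2^2\big)\,\nu(dy)\le\frac1\eta.\tag{5}$$

Because $R$ is arbitrary, each independent jump imposes its own constraint, whatever other jumps are present.

### 4.3 $d^\circ$-Private Mechanism Design

We use $k+1$ distributions on $\mathbb R^k$.

- For $1\le a\le k$, a draw from $\nu_a$ is standard Gaussian in field $a$ and zero elsewhere.
- To draw from $\nu_0$, choose a size $m$, with probability $2^{-m}$ for $1\le m<k$ and $2^{1-k}$ for $m=k$. Then choose a uniformly random set of $m$ fields. Put independent standard Gaussians in those fields and zeros elsewhere.

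Fix scales $0<\tau_1\le\tau_2\le\cdots$. At read $i$, with $L=L(i)$, draw independently
$$r_i\sim\mathcal N(0,\,L\tau_L^2I_k),\qquad y_i^{(a)}\sim\mathsf{Jump}(4^{-L},\nu_a)\quad(0\le a\le k),\tag{6}$$
and let $y_i=\sum_{a=0}^ky_i^{(a)}$. The mechanism applies the recurrence of Eqn. 2 to the stream with the jumps added:
$$\bar x[i]=x[i]+\sum_{j\le i}\tau_{L(j)}y_j,\qquad \tilde x[i]=\tilde x[G(i)]+(\bar x[i]-\bar x[G(i)])+r_i.\tag{7}$$

PROPOSITION 3. *Fix a stream, a field $a$ and a read $n$, and let $L=L(n)$. The errors $z_i=\tilde x_a[i]-x_a[i]$ have mean zero, and*
$$(\mathbb E z_n^2)^{1/2}\le3L\tau_L,\qquad \mathbb E\max_{i\le n}|z_i|\le4L^{3/2}\tau_L.$$
*With probability at least $1-\delta$, $|z_n|\le\tau_L\big(4L\sqrt{\ln(2/\delta)}+\ln(2/\delta)\big)$.*

The next proposition is our main upper bound.

PROPOSITION 4. *For all $k$, all real streams $x,x'$ and all measurable $E$, the algorithm $A$ of Eqns. 6–7 satisfies*
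$$\mathbb P(A(x)\in E)\le\exp\Big(3\sum_{i\ge1}\frac{N_{L(i)}(\Delta x[i]-\Delta x'[i])}{\tau_{L(i)}}\Big)\,\mathbb P(A(x')\in E).$$
*In particular, with $\tau_L=6\sqrt L/\epsilon$ it is $(d^\circ,\epsilon)$-private.*

With these scales, Prop. 3 gives error $O(\epsilon^{-1}L(i)^{3/2}\ln(2/\delta))$. This is the bound of Sec. 3.2, now with $d^\circ$ in place of $d^*$.

## 5. IMPLEMENTATION

The mechanism need not know the number of reads. It keeps the running sum of the jumps and a stack holding $\tilde x[j]-\bar x[j]$ for $j=i,G(i),G(G(i)),\ldots$. This chain has at most $2L(i)$ nonzero indices and contains $G(i+1)$. So the state consists of $O(k\log i)$ real numbers, and a read takes $O(k)$ arithmetic operations and random draws in expectation. These costs assume exact real arithmetic and sampling. We have not built a kernel implementation.

## 6. EVALUATION

We evaluate the design analytically, by comparing it with all private algorithms. This includes algorithms that see the whole stream in advance and whose noise depends on the input.

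### 6.1 Security Evaluation

The first step is to pass to input-independent noise, as in [3, 5], and to record what privacy implies about a Gaussian change at one read.

PROPOSITION 5. *Let $\|\cdot\|$ be a symmetric norm, and let $A$ be $(d^*_{\|\cdot\|},\epsilon)$-private on integer streams of length $n$. Fix one of the two error measures and suppose that it is finite for $A$. Then there is a random stream $Z$, whose law is invariant under permutations of the fields, such that $x\mapsto x+Z$ has no larger error and*
$$\mathbb E\,F(Z+h\mathbf 1_{\ge j})\le e^{\epsilon\|h\|}\,\mathbb E\,F(Z)\tag{8}$$
*for all $j\le n$, all $h\in\mathbb Z^k$ and all measurable $F\ge0$.*

*Moreover, let $J$ be a random read and $g$ a standard Gaussian in $\mathbb R^k$, with $Z,J,g$ independent. For $\rho>0$ put $Y=Z+\rho g\mathbf 1_{\ge J}$ and $\hat g=\mathbb E[g\mid J,Y]$. Then almost surely, for all $h\in\mathbb Z^k$,*
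$$\langle\hat g,h\rangle\le\rho\epsilon\|h\|+\frac{\|h\|_2^2}{2\rho}.\tag{9}$$

Our main lower bound shows that both terms of $N_L$, including the weights $\lambda_m$, are necessary.

PROPOSITION 6. *There are absolute constants $c>0$ and $n_0$ such that the following holds for all $k$, all $\epsilon,\tau>0$ and all $n\ge n_0$, with $L=L(n)$. Let $\|\cdot\|$ be a symmetric norm, and let $A$ be $(d^*_{\|\cdot\|},\epsilon)$-private on integer streams of length $n$. If $\mathrm{rms}(A)\le L\tau$ or $\mathrm{peak}(A)\le L^{3/2}\tau$, then*
$$\epsilon\|v\|\ge c\,\frac{N_L(v)}{\tau}\qquad\text{for all } v\in\mathbb Z^k\text{ with }\|v\|_\infty\le c\tau.$$
*If the hypotheses hold on all real streams, then the inequality holds for all $v\in\mathbb R^k$.*

For comparison, run our mechanism with every scale equal to $\tau$. Its errors are at most $3L\tau$ and $4L^{3/2}\tau$, and a change $v$ in one increment has privacy loss at most $3N_L(v)/\tau$. So this one mechanism matches the lower bound for all symmetric norms at once.

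### 6.2 Utility Evaluation

We now fix the norm and ask for the least error. Normalize a symmetric norm so that $\|(1,0,\dots,0)\|=1$, and define
$$\Gamma_L=\max_{v\ne0}\frac{N_L(v)}{\|v\|}.$$

PROPOSITION 7. *With $\tau_L=3\Gamma_L/\epsilon$, the algorithm of Eqns. 6–7 is $(d^*_{\|\cdot\|},\epsilon)$-private. For $n$ above an absolute constant and $L=L(n)$, the optimal errors of $(d^*_{\|\cdot\|},\epsilon)$-private algorithms are*
$$\mathrm{rms}=\Theta(L\,\Gamma_L/\epsilon),\qquad\mathrm{peak}=\Theta(L^{3/2}\,\Gamma_L/\epsilon),$$
*and this algorithm attains both orders, in each of the following cases:*

*(i) real streams, any symmetric norm and any $\epsilon>0$;*

*(ii) integer streams, any symmetric norm and $\epsilon\le1/k$;*

*(iii) integer streams, any $\ell_p$ norm and $\epsilon\le1$.*

*For $\ell_p$ with $1\le p\le\infty$ and $1/p+1/q=1$,*
$$\Gamma_L=\Theta\Big(k^{1/q}\sqrt{\min\{q,\ln(ek),L\}}+\sqrt L\,\max\{1,k^{1/2-1/p}\}\Big).$$
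*All implied constants are absolute.*

| Metric | One copy of [19] per field | Optimal (Prop. 7) |
|---|---|---|
| $d^*_1$ | $L^{3/2}$ | $L^{3/2}$ |
| $d^*_2$ | $\sqrt k\,L^{3/2}$ | $L\sqrt{k+L}$ |
| $d^*_\infty$ | $k\,L^{3/2}$ | $L\sqrt{k(k+L)}$ |

**Table 1: Order of $\epsilon\times\mathrm{rms}$, with $L=L(n)$**

Table 1 shows three cases. Under $d^*_2$, as many as $\log n$ fields can be protected with the same order of error as one field.

The middle column cannot be improved by running independent copies of some other one-field algorithm. If that algorithm has worst-case loss $\epsilon_1$ for a unit change, then $k$ copies have loss $k\epsilon_1$ when every field undergoes that change. This forces $\epsilon_1\le\epsilon k^{-1/q}$, and the one-field lower bound then applies.

With many fields, the leading constant can also be found.

PROPOSITION 8. *Let $n\ge2$ be known in advance, and put $\gamma=1+(1+\ln n)/\pi$. For all $k$ and $\epsilon$, there is an online $(d^*_2,\epsilon)$-private algorithm whose root-mean-square error in every field at every read is at most*
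$$\frac{\sqrt k+\sqrt{2\ln n}}{\epsilon}\,\Big(\gamma^2+2\sqrt{(2\ln n)/k}\Big)^{1/2}.$$
*Conversely, for $\epsilon\le1$ and $n,k\to\infty$, every $(d^*_2,\epsilon)$-private algorithm on integer streams has*
$$\mathrm{rms}\ge(1-o(1))\frac{\sqrt k\,\ln n}{\pi\epsilon}.$$
*The two bounds agree up to a factor $1+o(1)$ when also $k/\ln n\to\infty$.*

As an illustration, take $k=17$ and $n=2^{20}$. The upper bound is then below $56/\epsilon$. The mechanism of Sec. 3.2, calibrated by [19, Prop. 6], has root-mean-square error about $235/\epsilon$ at read $n-1$ for $(d^*,\epsilon)$-privacy, and about $967/\epsilon$ for the stronger $(d^*_2,\epsilon)$-privacy. Part of this gap could already be recovered by the better one-field constants of [1, 2].

## 7. DISCUSSION

**Security limitations.** Like $d^*$, the metric $d^\circ$ adds up over reads, so long-running differences in behavior remain expensive to hide. For a change confined to one field, the two metrics differ by at most a factor of two. Our proofs concern exact distributions, and a finite-precision sampler would need its own analysis.

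**Utility limitations.** The constants in Props. 3 and 4 are not optimized, and for few fields the Laplace tree can be more accurate. The algorithm of Prop. 8 has better constants, but it needs $n$ in advance and a direct implementation stores $O(nk)$ numbers. The constants $1/c$ and $n_0$ in Prop. 6 are very large, so that result is only of asymptotic significance.

**Extensions.** Fields with different units can be rescaled before the mechanism is applied. We do not determine the optimal error for general nonsymmetric norms, or the leading constant when $k=O(\log n)$. Our upper bounds apply to streams with increments in $\{0,1\}^k$, but our lower bounds use large increments and make no claim about that restricted domain.

## 8. CONCLUSION

The guarantee of [19] can be strengthened from $d^*$ to $d^\circ$ without changing its recurrence or the order of its error. It suffices to replace the Laplace noise by Gaussian noise and to add rare jumps to the increments. Under the conditions of Prop. 6, no symmetric norm permits more than a further constant-factor improvement.

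## APPENDIX

## A. PROOFS

**Proof of Prop. 1.** The weights $\lambda_m$ are nonincreasing and lie in $[1,\sqrt L]$. By the rearrangement inequality, $S_L(v)$ is the maximum of $\langle\lambda,v'\rangle$ over the signed permutations $v'$ of $v$. Hence $S_L$ and $N_L$ are symmetric norms, and $d^\circ$ is a metric. Both terms of $N_L(v)$ are at most $\sqrt L\|v\|_1$, so $d^\circ\le d^*$.

For $l\le m$ we have $\lambda_l^2\le\lambda_m^2+\ln(m/l)$, and so $\lambda_l\le\lambda_m+\ln(m/l)$. Since $\sum_{l\le m}\ln(m/l)=\ln(m^m/m!)\le m$,
$$\sum_{l\le m}\lambda_l\le2m\lambda_m.\tag{10}$$
Suppose all entries of $v$ have the same absolute value. Eqn. 10 with $m=k$ and $\lambda_k=1$ gives $\|v\|_1\le S_L(v)\le2\|v\|_1$. Also $\|v\|_2=\|v\|_1/\sqrt k$, and the last claim follows. □

**Proof of Prop. 2.** Put $V=TY+R$. As a Gaussian convolution, $f$ is positive and smooth. The function
$$\ln f(z)+\tfrac12\|z\|_2^2=\text{const}+\ln\mathbb E\exp\big(\langle z,V\rangle-\tfrac12\|V\|_2^2\big)$$
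is convex by Hölder's inequality. Comparing it with its tangent plane at $z$ gives, for all $u$,
$$f(z-u)\ge f(z)\exp\big(-\langle\nabla\ln f(z),u\rangle-\tfrac12\|u\|_2^2\big).$$
The event $K\ge1$ has probability $\eta$. Conditioned on it, $Y$ is distributed as an unconditioned copy of $Y$ plus an independent draw from $\nu$. Therefore
$$f(z)\ge\eta\int f(z-Ty)\,\nu(dy)\ge\eta f(z)\int\exp\big(\langle w,y\rangle-\tfrac12\|y\|_2^2\big)\,\nu(dy).$$
Dividing by $\eta f(z)$ gives Eqn. 5. □

**Proof of Prop. 3.** Write $\tau=\tau_L$ and let $i\le n$. The error $z_i$ is field $a$ of
$$\sum_{j\le i}\tau_{L(j)}y_j+\big(r_i+r_{G(i)}+\dots+r_1\big).$$
It is symmetric about zero. The chain $i,G(i),\dots,1$ contains at most $L$ powers of two. It contains at most $L$ other indices, since at each of these $G$ clears one binary digit. So the Gaussian part has variance at most $2L^2\tau^2$.

Only $y_j^{(0)}$ and $y_j^{(a)}$ affect field $a$. In a draw from $\nu_0$ or $\nu_a$, that field has moment generating function at most $e^{\theta^2/2}$. For $|\theta|\le1$ and $\eta\le1/4$, the corresponding jump therefore has moment generating function at most
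$$\frac{1-\eta}{1-\eta e^{\theta^2/2}}=1+\frac{\eta(e^{\theta^2/2}-1)}{1-\eta e^{\theta^2/2}}\le e^{2\eta\theta^2}.$$
Since $\sum_{j\ge1}4^{-L(j)}=3/8$, we obtain
$$\mathbb E\,e^{\theta z_i}\le\exp\big((L^2+2)\tau^2\theta^2\big)\le\exp(3L^2\tau^2\theta^2)\qquad\text{for }|\theta|\le1/\tau.\tag{11}$$
Letting $\theta\to0$ gives $\mathbb Ez_i^2\le6L^2\tau^2$. With $\theta=1/(\sqrt L\tau)$, Jensen's inequality and $\ln(2n)\le L$ give
$$\mathbb E\max_{i\le n}|z_i|\le\theta^{-1}\big(\ln(2n)+3L\big)\le4L^{3/2}\tau.$$
Finally, put $\ell=\ln(2/\delta)$ and $\theta=\tau^{-1}\min\{1,\sqrt{\ell/3}/L\}$. By Eqn. 11 and Markov's inequality, with probability at least $1-\delta$,
$$|z_n|\le3L^2\tau^2\theta+\ell/\theta\le\tau\big(2L\sqrt{3\ell}+\ell\big).\qquad\square$$

**Proof of Prop. 4.** Fix a number of reads $n$. By Eqn. 1, each interval $(G(i),i]$ lies within one epoch. A read $j$ lies in at most $L(j)$ of these intervals. This is clear for $j=1$. If $2^b<j\le2^{b+1}$, then $L(j)=b+2$, and $j$ lies in the interval of $i=2^{b+1}$ and in at most one other interval for each value $D(i)\in\{1,2,\dots,2^{b-1}\}$.

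Define $T_j:\mathbb R^k\to(\mathbb R^k)^n$ by $(T_jv)_i=v/\sqrt{L(j)}$ if $G(i)<j\le i$, and $(T_jv)_i=0$ otherwise. Then $\|T_jv\|_2\le\|v\|_2$. The first $n$ outputs are a fixed function of the vector $o$ with blocks
$$o_i=\frac{\tilde x[i]-\tilde x[G(i)]}{\sqrt{L(i)}\,\tau_{L(i)}}.$$
By Eqns. 6–7,
$$o=\sum_{j\le n}T_j\frac{\Delta x[j]}{\tau_{L(j)}}+\Big(g+\sum_{j\le n}T_jy_j\Big),$$
where $g$ is standard Gaussian. Let $f$ be the density of the term in parentheses.

Fix $j$ and a point $z$, and put $L=L(j)$ and $w=-T_j^\top\nabla\ln f(z)$. We claim that $|\langle w,v\rangle|\le3N_L(v)$ for all $v$.

For a standard Gaussian scalar $y$ we have $\mathbb E\,e^{uy-y^2/2}=2^{-1/2}e^{u^2/4}$. So Prop. 2, applied to $y_j^{(a)}$, gives
$$w_a^2\le4L\ln4+2\ln2\le9L\qquad(1\le a\le k).\tag{12}$$
Next apply Prop. 2 to $y_j^{(0)}$. In Eqn. 5, keep only the draws that select the $m$ fields where $|w_a|$ is largest. These have probability at least $2^{-m}\binom km^{-1}\ge2^{-m}(ek/m)^{-m}$. Writing $\mu_m=\sqrt{\ln(ek/m)}\ge1$, we get
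$$\sum_{l\le m}(w^\downarrow_l)^2\le4L\ln4+6m\ln2+4m\mu_m^2\le9L+9m\mu_m^2.\tag{13}$$

Let $m$ be the largest index with $w^\downarrow_m>3\mu_m$. For $l\le m$ we have $\mu_l\ge\mu_m$ and $w_l^\downarrow>3\mu_m$. Hence Eqn. 13 gives
$$\sum_{l=1}^k(w^\downarrow_l-3\mu_l)_+^2\le\sum_{l\le m}(w^\downarrow_l-3\mu_m)^2\le\sum_{l\le m}\big((w^\downarrow_l)^2-9\mu_m^2\big)\le9L.$$
If there is no such index, the left side is zero. Whenever $\lambda_l\ne\mu_l$ we have $\lambda_l=\sqrt L$, and then $(w_l^\downarrow-3\lambda_l)_+=0$ by Eqn. 12. Thus $\sum_l(w^\downarrow_l-3\lambda_l)_+^2\le9L$. By rearrangement and Cauchy–Schwarz,
$$|\langle w,v\rangle|\le\sum_lw^\downarrow_lv^\downarrow_l\le3S_L(v)+3\sqrt L\|v\|_2=3N_L(v),$$
as claimed.

Integrating along a segment gives $|\ln f(z-T_jv)-\ln f(z)|\le3N_{L(j)}(v)$ for all $z$ and $v$. Changing the increments of $x$ to those of $x'$ one at a time now bounds the ratio of the two densities of $o$ by the stated factor. □

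**Proof of Prop. 5.** Let $X_R$ be the stream whose $nk$ increments are independent and uniform on $\{1,\dots,R\}$, and let $Z_R=A(X_R)-X_R$. The error bound makes the laws of the $Z_R$ tight, so along a subsequence $R\to\infty$ they converge weakly to the law of some $Z$. Squared error and worst-read error are nonnegative continuous functions of the noise, so the error bound passes to $Z$.

Let $F$ be continuous with values in $[0,1]$, and put $X'=X_R+h\mathbf 1_{\ge j}$. Privacy, applied for each value of $X_R$, gives
$$\mathbb E\,F\big(A(X')-X'+h\mathbf 1_{\ge j}\big)=\mathbb E\,F(A(X')-X_R)\le e^{\epsilon\|h\|}\,\mathbb E\,F(Z_R).$$
The laws of $X'$ and $X_R$ are within total variation distance $\|h\|_1/R$. So the left side is within $\|h\|_1/R$ of $\mathbb EF(Z_R+h\mathbf 1_{\ge j})$. Taking the limit proves Eqn. 8 for these $F$. This is an inequality between finite Borel measures, so it extends to all measurable $F\ge0$. Permuting the fields of $Z$ uniformly at random preserves the error, and it preserves Eqn. 8 because the norm is symmetric.

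For the second claim, let $F\ge0$ be a measurable function of $(J,Y)$. Shifting $g$ by $h/\rho$, and then applying Eqn. 8 with $J$ and $g$ fixed, gives
$$\mathbb E\Big[F(J,Y)\exp\Big(\frac{\langle g,h\rangle}\rho-\frac{\|h\|_2^2}{2\rho^2}\Big)\Big]=\mathbb E\,F(J,Y+h\mathbf 1_{\ge J})\le e^{\epsilon\|h\|}\,\mathbb E\,F(J,Y).$$
So the conditional expectation of the exponential given $(J,Y)$ is almost surely at most $e^{\epsilon\|h\|}$. Jensen's inequality gives Eqn. 9 for this $h$, and there are only countably many $h$. □

**Proof of Prop. 6.** Let $H=\lfloor\log_4n\rfloor$, and choose $n_0$ so that $H\ge2^{16}$. Then $H\le L\le3H$. Take $Z$ from Prop. 5, and assume $v\neq0$. Below, $c_1,c_2,c_3$ are positive absolute constants.

*Step 1: statistics on a four-ary tree.* Divide $\{1,\dots,4^H\}$ recursively into quarters. Let $J$ be uniform on this set and independent of $Z$, and let $I^t$ be the interval at depth $t$ that contains $J$. For $0\le t<H$, let $I^t_1,\dots,I^t_4$ be its quarters in order. Put $\xi_t=1$ if $J\in I^t_3$, $\xi_t=-1$ if $J\in I^t_1$, and $\xi_t=0$ otherwise. Given $Z$ and $I^t$, the values $1$ and $-1$ each have probability $1/4$.

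For a stream $z$, let $M(I,z)\in\mathbb R^k$ be its fieldwise mean over $I$ in the rms case, and its fieldwise maximum over $I$ in the peak case. Define $Q_t(z)=M(I^t_4,z)-M(I^t_2,z)$. For every $h\in\mathbb R^k$,
$$Q_t(z+h\mathbf 1_{\ge J})=\begin{cases}Q_t(z)+h&\text{if }\xi_t=1,\\ Q_t(z)&\text{if }\xi_t=-1.\end{cases}\tag{14}$$
Write $Q_{t,a}$ for field $a$ of $Q_t(Z)$. Fix $a$, and write $M_t$ for field $a$ of $M(I^t,Z)$. By permutation invariance, the error bound holds for this field alone.

In the rms case, $M_t$ is a martingale given $Z$, and the conditional variance of $M_{t+1}-M_t$ is at least $Q_{t,a}^2/8$. Since $4^H>n/4$,
$$\sum_t\mathbb E\,Q_{t,a}^2\le8\,\mathbb E\,Z_a[J]^2\le32L^2\tau^2.$$
In the peak case, $M_t-M_{t+1}$ is nonnegative, and its conditional mean is at least $|Q_{t,a}|/4$. Hence
$$\sum_t\mathbb E|Q_{t,a}|\le4\,\mathbb E(M_0-M_H)\le8L^{3/2}\tau.$$
In both cases $H^{-1}\sum_t\mathbb E|Q_{t,a}|\le50\sqrt H\tau$. Set $s=5000\sqrt H\tau$. Markov's inequality gives
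$$\sum_{t<H}\mathbb P(|Q_{t,a}|\le s)\ge0.99H\qquad\text{for every }a.\tag{15}$$
Let $\psi$ denote clipping to $[-2s,2s]$, applied fieldwise.

*Step 2: the Euclidean term.* Suppose that $\|v\|_2\le s$, and let $m=\lfloor s/\|v\|_2\rfloor$. Form $h$ from $mv$ by giving its entries independent uniform signs, independent also of $(Z,J)$. Then $s/2\le\|h\|_2\le s$. Let $\chi$ denote clipping to $[-5,5]$, and define
$$V_t(z)=\frac{\langle h,\psi(Q_t(z))\rangle}{s\|h\|_2},\qquad F(z)=\sum_{t<H}\xi_t\,\chi(V_t(z)).$$
Given $Z$ and $h$, the terms of $F(Z)$ are martingale differences bounded by $5$. So $\mathbb EF(Z)=0$ and $\mathbb Ee^{\theta F(Z)}\le e^{25\theta^2H/2}$.

Now replace $Z$ by $Z+h\mathbf 1_{\ge J}$. By Eqn. 14, only the terms with $\xi_t=1$ change. For such $t$, each summand $h_a\psi(Q_{t,a})$ weakly increases. It increases by exactly $h_a^2$ if $|Q_{t,a}|\le s$, because $|h_a|\le s$. Hence $V_t$ increases by at least $\beta_t/2$, where
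$$\beta_t=\sum_{a:\,|Q_{t,a}|\le s}\frac{v_a^2}{\|v\|_2^2}\in[0,1].$$
Averaging over the signs gives $\mathbb E[V_t(Z)^2\mid Z,J]\le4$. So $|V_t(Z)|\le4$ with conditional probability at least $3/4$, and in that event $\chi(V_t)$ also increases by at least $\beta_t/2$. It never decreases. Since $\xi_t$ is independent of $\beta_t$, Eqn. 15 gives
$$\mathbb E\,F(Z+h\mathbf 1_{\ge J})\ge\frac14\cdot\frac34\cdot\frac12\sum_t\mathbb E\beta_t\ge\frac H{11}.$$
Apply Eqn. 8 to $e^{\theta F}$ with $J$ and $h$ fixed, then average and use Jensen's inequality. For $\theta>0$ this gives $\theta H/11\le\epsilon m\|v\|+25\theta^2H/2$. Taking $\theta=1/275$ yields $\epsilon m\|v\|\ge H/6050$. As $m\le s/\|v\|_2$,
$$\epsilon\|v\|\ge c_1\sqrt L\,\|v\|_2/\tau\qquad\text{if }\|v\|_2\le s.\tag{16}$$

*Step 3: a planted Gaussian.* Put $\rho=256s/\sqrt H$, an absolute multiple of $\tau$, and let $g,Y,\hat g$ be as in Prop. 5. Let $\mathcal B$ be a set of $b\ge1$ fields with $\ln(eb)\le2^{-16}H$, and put $\mu=\sqrt{\ln(eb)}$. Note that $\rho\mu\le s$. We show that
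$$\mathbb E\max_{a\in\mathcal B}|\hat g_a|\ge c_2\,\mu.\tag{17}$$

For real $y$ define
$$U_a(y)=\frac1{H\rho}\Big(\sum_{t:\,\xi_t=1}\psi(Q_{t,a}+\rho y)-\sum_{t:\,\xi_t=-1}\psi(Q_{t,a})\Big).$$
This function is determined by $(Z,J)$, and it is nondecreasing and $1$-Lipschitz. By Eqn. 14, $U_a(g_a)$ is field $a$ of $(H\rho)^{-1}\sum_t\xi_t\psi(Q_t(Y))$, so it is a function of $(J,Y)$.

Let $\omega_a$ be the fraction of depths $t$ with $\xi_t=1$ and $|Q_{t,a}|\le s$. Since $\rho\mu\le s$, we have $U_a(\mu)\ge U_a(0)+\omega_a\mu$. By Eqn. 15, $\mathbb E\omega_a\ge0.2475$. Let $\alpha$ be the fraction of fields in $\mathcal B$ with $\omega_a\ge1/8$. Then $\mathbb E\alpha\ge0.2475-1/8=0.1225$, and so $\mathbb P(\alpha\ge1/20)\ge0.0725$. Azuma's inequality and a union bound give
$$\mathbb P\Big(\max_{a\in\mathcal B}|U_a(0)|>\frac\mu{32}\Big)\le2b\exp\Big(-\frac{\mu^2}{32^2}\cdot\frac{H\rho^2}{8s^2}\Big)=2b(eb)^{-8}<0.001.$$
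Call $(Z,J)$ *good* if $\alpha\ge1/20$ and $|U_a(0)|\le\mu/32$ for all $a\in\mathcal B$. This has probability at least $1/16$.

Say that field $a$ *fires* if $U_a(g_a)\ge\mu/16$. Equivalently, $g_a\ge\theta_a$ for a threshold $\theta_a\in[-\infty,\infty]$ determined by $(Z,J)$. If $(Z,J)$ is good, the Lipschitz property gives $\theta_a\ge\mu/32$ for all $a\in\mathcal B$. Also, $\theta_a\le\mu$ for the at least $b/20$ fields with $\omega_a\ge1/8$, since for these $U_a(\mu)\ge3\mu/32$. As $\mu\ge1$, we have $\mathbb P(g_a\ge\mu)\ge e^{-\mu^2}/4=1/(4eb)$. So, given a good $(Z,J)$, some field in $\mathcal B$ fires with probability at least $1-e^{-1/(80e)}\ge1/220$.

Let $a^*$ be the first field in $\mathcal B$ that fires, and read $g_{a^*}$ and $\hat g_{a^*}$ as zero if none does. The $g_a$ are independent, so
$$\mathbb E[g_{a^*}\mid Z,J]=\sum_{a\in\mathcal B}\mathbb E\big[g_a\mathbf 1\{g_a\ge\theta_a\}\mid Z,J\big]\prod_{a'\in\mathcal B,\ a'<a}\mathbb P(g_{a'}<\theta_{a'}\mid Z,J).$$
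Every term is nonnegative whatever the thresholds are, because $g_a$ has mean zero. For good $(Z,J)$ the sum is at least $(\mu/32)/220$. Since $a^*$ is a function of $(J,Y)$,
$$\mathbb E\max_{a\in\mathcal B}|\hat g_a|\ge\mathbb E\,\hat g_{a^*}=\mathbb E\,g_{a^*}\ge\frac{\mu}{16\cdot32\cdot220}.$$
This proves Eqn. 17.

*Step 4: the sorted term.* For $1\le m\le k$, choose $m$ disjoint sets of fields, each of size
$$b=\big\lfloor\min\{k/m,\ \exp(2^{-16}H-1)\}\big\rfloor\ge1.$$
For $u\ge1$ we have $\ln(e\lfloor u\rfloor)\ge\frac12\ln(eu)$. So $\ln(eb)\ge\frac12\min\{\ln(ek/m),2^{-16}H\}$, which is at least an absolute constant times $\lambda_m^2$. Summing Eqn. 17 over the $m$ sets and using Eqn. 10 gives
$$\mathbb E\sum_{l\le m}\hat g^\downarrow_l\ge c_3\sum_{l\le m}\lambda_l.$$
The vector $\hat g$ is the same for every $m$. Multiply by $v^\downarrow_m-v^\downarrow_{m+1}\ge0$, where $v^\downarrow_{k+1}=0$, and sum over $m$. This yields $\mathbb E\sum_lv_l^\downarrow\hat g_l^\downarrow\ge c_3S_L(v)$.

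Now apply Eqn. 9 to the signed permutation $h$ of $v$ that maximizes $\langle\hat g,h\rangle$. Since $\|v\|_2^2\le\|v\|_\infty S_L(v)$,
$$c_3S_L(v)\le\rho\epsilon\|v\|+\frac{\|v\|_\infty}{2\rho}S_L(v).$$
Therefore
$$\epsilon\|v\|\ge\frac{c_3}{2\rho}S_L(v)\qquad\text{if }\|v\|_\infty\le c_3\rho.\tag{18}$$

*Step 5: conclusion.* Take $c\le1$ small enough that $c\tau\le c_3\rho$. If $\|v\|_2\le s$, average Eqns. 16 and 18. If $\|v\|_2>s$, then
$$S_L(v)\ge\|v\|_2^2/\|v\|_\infty\ge s\|v\|_2/\tau\ge\sqrt L\|v\|_2,$$
so $N_L(v)\le2S_L(v)$ and Eqn. 18 suffices. After decreasing $c$, this proves the claim for integer streams.

For real streams, apply that claim to $x\mapsto A(\beta x)/\beta$, whose parameters are $\beta\epsilon$ and $\tau/\beta$. Letting $\beta\to0$ gives the inequality for every integer $v$. Homogeneity and continuity extend it to $\mathbb R^k$. □

**Proof of Prop. 7.** The quantity $\Gamma_L$ is nondecreasing in $L$, and $3N_L(v)/\tau_L\le\epsilon\|v\|$. So Props. 3 and 4 give privacy and the upper bounds. The lower bound in case (i) is the last sentence of Prop. 6.

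We next compute $\Gamma_L$ for $\ell_p$. The maximum of $\|v\|_2/\|v\|_p$ is $\max\{1,k^{1/2-1/p}\}$, attained at the indicator of one field or of all fields. By Hölder's inequality, $S_L(v)\le\|\lambda\|_q\|v\|_p$. Clearly $\|\lambda\|_q\le k^{1/q}\lambda_1$. If $q$ is finite and $W$ is a standard exponential variable, then $\mathbb EW^q\le q^q$, so
$$\frac1k\sum_m\lambda_m^q\le\int_0^1\big(1+\ln\tfrac1u\big)^{q/2}du=\mathbb E(1+W)^{q/2}\le\big(\mathbb E(1+W)^q\big)^{1/2}\le(2q)^{q/2}.$$
Thus $\|\lambda\|_q\le k^{1/q}\sqrt{2\kappa}$, where $\kappa=\min\{q,\ln(ek),L\}\ge1$.

Conversely, let $m=\lceil ke^{1-\kappa}\rceil$. Then $m\le k$ and $m\le2ke^{1-\kappa}$, so $\lambda_m^2\ge\max\{1,\kappa-\ln2\}\ge\kappa/2$. The indicator $v$ of $m$ fields therefore has
$$S_L(v)/\|v\|_p\ge m^{1/q}\lambda_m\ge e^{-1}k^{1/q}\sqrt{\kappa/2}.$$
This proves the formula. It also shows that a vector in $\{0,1\}^k$ attains $\Gamma_L$ up to an absolute constant.

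In cases (ii) and (iii), there is a nonzero integer vector $v$ with $\|v\|_\infty\le4/\epsilon$ and $N_L(v)\ge c'\Gamma_L\|v\|$, for an absolute constant $c'>0$. In case (iii) we have just found one. In case (ii), scale a maximizer so that $\|v\|_\infty=4k$, which gives $N_L(v)\ge4k\sqrt L$, and round its entries toward zero. Rounding does not increase a symmetric norm, and it lowers $N_L$ by at most $2k\sqrt L$.

Put $\tau=cc'\Gamma_L/(2\epsilon)$, with $c$ from Prop. 6. Since $\Gamma_L\ge\sqrt L$, we have $c\tau\ge4/\epsilon$ once $n$ exceeds an absolute constant. If a private algorithm had $\mathrm{rms}\le L\tau$ or $\mathrm{peak}\le L^{3/2}\tau$, then Prop. 6 would give $\epsilon\|v\|\ge2\epsilon\|v\|$, a contradiction. □

**Proof of Prop. 8.** *Upper bound.* As in [11, 14], let $B$ be the $n\times n$ lower-triangular Toeplitz matrix whose $m$-th subdiagonal is $b_m=\binom{2m}m4^{-m}$. These are the Taylor coefficients of $(1-z)^{-1/2}$, so $B^2$ is the prefix-sum matrix. Since $b_0=1$ and $b_m^2\le1/(\pi m)$ for $m\ge1$, every row and column of $B$ has squared Euclidean norm at most $\gamma$.

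Put $\tau=(\sqrt k+\sqrt{2\ln n})/\epsilon$ and $\vartheta=\sqrt{(2\ln n)/k}$. Independently draw $y_j\sim\mathsf{Jump}(1/n,\mathcal N(0,\vartheta I_k))$ and a standard Gaussian $n\times k$ array $g$. Release
$$\tilde x[i]=x[i]+\tau\sum_{j\le i}y_j+\tau\sqrt\gamma\,(Bg)[i].$$
This algorithm is online. With $T_jv=\gamma^{-1/2}(Be_j)v^\top$, where $e_j$ is the $j$-th basis vector, we have $\|T_jv\|_2\le\|v\|_2$ and
$$\frac{B^{-1}\tilde x}{\tau\sqrt\gamma}=\sum_jT_j\frac{\Delta x[j]}\tau+\Big(g+\sum_jT_jy_j\Big).$$
For the jump $y_j$, Eqn. 5 reads
$$(1+\vartheta)^{-k/2}\exp\Big(\frac{\vartheta\|w\|_2^2}{2(1+\vartheta)}\Big)\le n.$$
Hence
$$\|w\|_2^2\le(1+1/\vartheta)(k\vartheta+2\ln n)=\big(\sqrt k+\sqrt{2\ln n}\big)^2=\epsilon^2\tau^2.$$
Integrating as in the proof of Prop. 4 gives $(d_2^*,\epsilon)$-privacy. Each entry of $y_j$ has variance $\vartheta/(n-1)$. So each released value has mean squared error at most $\tau^2(\gamma^2+2\vartheta)$.

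*Lower bound.* Suppose that $\mathrm{rms}(A)=\sigma<\infty$, and take $Z$ from Prop. 5. The $n\times n$ matrix $P$ with $P_{ji}=1/(i-j+\frac12)$ has operator norm at most $\pi$. Indeed, it is a finite section of a convolution operator on $\ell_2(\mathbb Z)$, and the numbers $1/(m+\frac12)$ are the Fourier coefficients of the function $\mathrm i\pi e^{-\mathrm i\theta/2}$ on $(0,2\pi)$, which has modulus $\pi$. Thus
$$\sum_j\mathbb E\|(PZ)[j]\|_2^2\le\pi^2nk\sigma^2.$$
So some $j\le n-n/\ln n$ has $\mathbb E\|(PZ)[j]\|_2^2\le(1+o(1))\pi^2k\sigma^2$. For this $j$,
$$\ell:=\sum_{i\ge j}P_{ji}\ge\ln(n-j+1)\ge\ln n-\ln\ln n.$$

Apply the second part of Prop. 5 with $J=j$ and $\rho=k^{3/8}/\epsilon$. The vector $V=(PY)[j]/\ell$ equals $\rho g+W$, where $W=(PZ)[j]/\ell$ is independent of $g$. Define $\omega\ge0$ by $\mathbb E\|W\|_2^2=k\omega^2$, so that $\omega\le(1+o(1))\pi\sigma/\ln n$. We have $\mathbb E\langle\hat g,V\rangle=\mathbb E\langle g,V\rangle=\rho k$ and $\mathbb E\|V\|_2^2=k(\rho^2+\omega^2)$. By Cauchy–Schwarz,
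$$\mathbb E\|\hat g\|_2^2\ge\frac{\rho^2k}{\rho^2+\omega^2}.\tag{19}$$

Put $R=k^{5/8}$. When $\hat g\ne0$, apply Eqn. 9 to an integer vector within Euclidean distance $\sqrt k$ of $R\hat g/\|\hat g\|_2$. This gives
$$(R-\sqrt k)\,\|\hat g\|_2\le\rho\epsilon(R+\sqrt k)+\frac{(R+\sqrt k)^2}{2\rho}.$$
Both $\sqrt k/R$ and $R/(\rho^2\epsilon)$ are at most $k^{-1/8}$. Hence $\|\hat g\|_2\le(1+o(1))\rho\epsilon$ almost surely, with a deterministic $o(1)$. By Eqn. 19, $\rho^2+\omega^2\ge(1-o(1))k/\epsilon^2$. Since $\rho^2=o(k/\epsilon^2)$, we get $\omega\ge(1-o(1))\sqrt k/\epsilon$, and so
$$\sigma\ge(1-o(1))\frac{\sqrt k\,\ln n}{\pi\epsilon}.\qquad\square$$
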